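# TIME SCALES AND THE COMPLEXITY OF ERROR BOUNDS FOR CONTROL CONSTRAINED SINGULARLY PERTURBED LINEAR-QUADRATIC PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the cost of enclosing the optimal value of a singularly perturbed linear-quadratic problem with box constraints, a diagonal control weight, uniformly bounded analytic data and uniformly negative definite fast dynamics. With $k$ controls and $r$ fast time scales, the optimal control lies within $C2^{-N}$ of a piecewise polynomial of degree $N$ with at most $CN^{4(2k+r+1)}$ pieces. The constant $C$ is independent of the small parameters and of the state dimension. Nothing is assumed about the switching structure or the separation of the scales. For rational polynomial data, with $k$, $r$ and the bounds on the data fixed, we deduce that primal and dual bounds differing by at most $2^{-N}$ can be computed in time polynomial in $N$ and the input length. A small parameter $\epsilon$ thus enters the cost only through its number of digits. We also show that the number of time scales is a real obstruction. If $r$ is not fixed, computing the value to $N$ digits is #P-hard, even with three controls, constant data and a uniformly well conditioned cost.

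## 1. Introduction.

A singularly perturbed optimal control (SPOC) problem is stiff, and the usual remedy is to set the small parameter $\epsilon$ to zero and solve the reduced problem (see [4], [12]). For linear-quadratic problems with box constraints, Howe and Parpas [6] turned this approximation into a certificate. From the reduced optimal control they built feasible points of the primal and dual problems, whose values enclose the optimal value $V$:

$$\chi_l\le V\le\chi_u,\qquad \chi_u-\chi_l=O(\epsilon).\tag{1}$$

Without constraints they later obtained a gap of any fixed order in $\epsilon$ [7]. In both cases the accuracy is tied to $\epsilon$, which the user does not choose. This is accepted because the full problem is regarded as computationally intractable.

In this paper we ask whether it is. Given $N$, we seek bounds of the same kind with

$$\chi_u-\chi_l\le 2^{-N},\tag{2}$$

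at a cost polynomial in $N$ and in the length of the input, where $\epsilon$ is written in binary. We allow several small parameters, as in [10], and the control may act on the fast variables at full strength. Under the assumptions of Section 1.1, with rational polynomial data and a fixed number of controls, the answer depends on the number of time scales. If that number is fixed, (2) is attainable in polynomial time. If it is not, the task is #P-hard for three controls.

The difficulty lies in the switching of the constraints. Each switch creates an interior layer, and the layer can cause further switches. Exponentially accurate approximation that is uniform in $\epsilon$ is known for linear equations whose layers have known positions [13]. For constrained control, convergence results for $hp$ collocation require smoothness of the solution on the mesh intervals [5], and Newton methods in function space [8] do not bound the size of the iterates. The number of switches of a Lipschitz piecewise analytic system can be bounded uniformly over bounded families [16], [17], but our vector fields are unbounded as $\epsilon\to0$.

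We control the switching by treating the local profile of the switching functions, over a window as wide as a layer, as a curve in a Hilbert space. A Rolle inequality of Khovanskii and Yakovenko [11] bounds the total turning of this curve. We also use the decoupling transformation of Chang [2], computed by an iteration in the manner of Neishtadt [14]. The algorithm alternates iteration with coarsening, an idea of Cohen, Dahmen and DeVore [3].

For the negative result we construct a damped fast subsystem that splits each switch into three. Known hardness results in control (see [1], [15]) have other sources, such as nonconvexity or succinctly described matrices. Our problems are strongly convex and explicitly given. Our use of widely separated amplitudes to suppress feedback follows Kawamura [9].

**1.1. Formulation of the primal problem.** Let $1=\epsilon_0\ge\epsilon_1\ge\dots\ge\epsilon_r>0$. The state is $z=(z_0,\dots,z_r)$ with $z_i\in\mathbb R^{n_i}$, and $I^\epsilon=\operatorname{diag}(\epsilon_iI_{n_i})$. We consider

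$$(\mathbf P)\qquad\begin{cases}\text{minimise}&J(u),\qquad u\in L^2([0,1];\mathbb R^k),\\ \text{subject to}&I^\epsilon\dot z=A(t)z+B(t)u,\quad z(0)=z^0,\\ &\alpha_j(t)\le u_j(t)\le\beta_j(t),\quad j=1,\dots,k,\end{cases}$$

where

$$J(u)=\frac12\int_0^1\big(z^TQz+u^TRu\big)\,dt+\frac12z(1)^T\pi z(1).\tag{3}$$

Norms of vectors and matrices are Euclidean and operator norms. For $L\ge2$, we write $\mathbf P\in\mathcal P(k,r,L)$ if the following hold.

(a) $A,B,Q,R,\alpha,\beta$ are real on $[0,1]$ and holomorphic within distance $1/L$ of it. In that neighbourhood $A,Q,R,\alpha,\beta$ and each block row $B_i$ have norm at most $L$. Also $|z^0|\le L$.

(b) On $[0,1]$, $Q$ is symmetric and positive semi-definite, $R$ is diagonal with $R\succeq I/L$, and $\alpha\le\beta$. Moreover $\pi=\operatorname{diag}(\epsilon_i\pi_i)$ with $0\preceq\pi_i\preceq LI$.

(c) The fast submatrix $A_f=(A_{ij})_{i,j\ge1}$ satisfies $\xi^TA_f(t)\xi\le-|\xi|^2/L$ on $[0,1]$.

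Since $J$ is strongly convex, there is a unique optimal control $u^*$. We put $V=J(u^*)$.

Remark 1. *The problem in [6] has $r=1$ and $B_1=O(\epsilon)$. We require analytic rather than smooth data, but $Q$ and $\pi$ may be singular. The dimensions $n_i$ and the ratios of the $\epsilon_i$ are unrestricted.*

## 2. Statement of main results.

**2.1. Formulation of the bounds.** For a control $w$ with state $z_w$, the co-state $p_w$ solves

$$I^\epsilon\dot p_w=-A^Tp_w-Qz_w,\qquad I^\epsilon p_w(1)=\pi z_w(1),\tag{4}$$

and $\nabla J(w)=Rw+B^Tp_w$. Let $\Pi$ be the pointwise projection onto the box. The optimality condition is

$$u^*=\Pi\phi,\qquad\phi=-R^{-1}B^Tp_{u^*}.\tag{5}$$

Put $\ell_w(t,v)=\frac12v^TRv+v^TB^Tp_w$. For admissible $w$, define

$$\chi_u(w)=J(w),\qquad\chi_l(w)=J(w)-\int_0^1\Big(\ell_w(t,w(t))-\min_{\alpha(t)\le v\le\beta(t)}\ell_w(t,v)\Big)dt.\tag{6}$$

Convexity of the state terms in (3) gives $\chi_l(w)\le V\le\chi_u(w)$. When $Q$ and $\pi$ are invertible, an integration by parts identifies $\chi_l(w)$ with the dual objective of [6] at $\rho=Qz_w$, $\gamma=-p_w$. Thus (6) are the bounds in (1), with the reduced control replaced by $w$.

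**2.2. Main results.**

THEOREM 1. *There is a constant $C=C(k,r,L)$ such that, for every $\mathbf P\in\mathcal P(k,r,L)$ and integer $N\ge1$, the interval $[0,1]$ can be divided into at most $CN^{4(2k+r+1)}$ intervals, on each of which $u^*$ is uniformly within $C2^{-N}$ of a polynomial of degree at most $N$.*

Call $\mathbf P$ *rational* if the $\epsilon_i$, $z^0$ and $\pi$ are rational and the remaining data are polynomials in $t$ with rational coefficients. The input lists all these numbers in binary, and time is counted in bit operations.

THEOREM 2. *Fix $k$, $r$ and $L$. There is a deterministic algorithm which, given a rational $\mathbf P\in\mathcal P(k,r,L)$ and $N$, computes an admissible piecewise polynomial control $w$ with*

$$\chi_u(w)-\chi_l(w)\le2^{-N},\qquad\|w-u^*\|_2\le2^{-N},$$

*and evaluates both bounds to within $2^{-N}$. Its running time is polynomial in $N$ and the input length.*

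THEOREM 3. *There are absolute constants $L$ and $C$ with the following properties.*

*(a) For every $r\ge1$ there is a problem in $\mathcal P(1,r,L)$ with constant data such that, for $N\ge Cr^2$, every piecewise polynomial of degree at most $N$ that is uniformly within $2^{-N/2}$ of $u^*$ has at least $3^r/(N+1)$ pieces.*

*(b) Given a rational problem in $\bigcup_r\mathcal P(3,r,L)$ and $N$ in unary, computing $V$ to within $2^{-N}$ is #P-hard under polynomial-time Turing reductions. This remains true for constant data with $R=I$ and $I\preceq\nabla^2J\preceq LI$.*

Section 3 analyses the optimality conditions, and Section 4 proves the theorems. The subsystem used for Theorem 3 is constructed in Section 5. Until the end of Section 4.2, $C$ and $c$ denote positive constants depending only on $k,r,L$.

## 3. Analysis of the optimality conditions.

**3.1. Uniform estimates.** Let $e_1\ge\dots\ge e_m>0$ with $m\le r$, let $T\ge1$, and let $\lambda\in(0,1]$. Let $\mu_0$ be the unit mass at $0$, and put

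$$d\mu_i=e_i^{-1}\exp(-\lambda|s|/e_i)\,1_{|s|\le e_iT}\,ds\quad(i\ge1),\qquad\mu=\mu_0+\dots+\mu_m.$$

We write $\|\cdot\|_\mu$ for the norm of $L^2(\mu)$.

LEMMA 4. *Let $y=(y_1,\dots,y_m)$ and $\mathcal E=\operatorname{diag}(e_iI)$. Let $S$ be constant, symmetric and block diagonal, with $|S|\le1$. Let $K(s)$ be measurable, with $|K|\le C$ and $\xi^TSK\xi\ge\lambda|\xi|^2$ for all $\xi$. If $\mathcal E\dot y=Ky+f$ on $[-e_1T,e_1T]$, then*

$$\|y\|_\mu\le C'\big(\|f\|_\mu+e^{-\lambda T/2}\sup|y|\big),\tag{7}$$

*where $C'$ depends only on $C$, $\lambda$ and $r$.*

*Proof.* Let $\Xi$ be the bracket in (7), and let $Y_i=(y_i,\dots,y_m)$. We show by induction that $\|Y_i\|_{\mu_i}+\|y_i\|_\mu\le C'\Xi$.

The vector $Y_i$ solves a system whose matrix is a principal submatrix of $K$. This submatrix satisfies the same hypothesis because $S$ is block diagonal. By induction, the forcing $\tilde f$ has $\|\tilde f\|_\mu\le C'\Xi$. If $\varrho$ is the density of $\mu_i$, and $S,\mathcal E$ are restricted to the blocks of $Y_i$, then

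$$\frac d{ds}\big(\varrho\,Y_i^TS\mathcal EY_i\big)\ge\varrho\big(\lambda|Y_i|^2-2|Y_i||\tilde f|\big).$$

Integration gives $\|Y_i\|_{\mu_i}\le C'\Xi$. The equation then gives $\|e_i\dot y_i\|_{\mu_i}\le C'\Xi$.

By the Sobolev inequality on intervals of length $e_i$, we have $|y_i(s)|^2\le C'\exp(\lambda|s|/e_i)\,\Xi^2$ for $|s|\le e_iT$. This bounds $\|y_i\|_{\mu_j}$ when $j=0$ or $e_j\le e_i/2$. For the other $j\ge i$ we have $\mu_j\le2\mu_i$. For $1\le j<i$, the bound was obtained at step $j$. □

COROLLARY 5. *Put $|z|_\epsilon^2=z^TI^\epsilon z$. Solutions of $I^\epsilon\dot z=Az+f$ on $[0,1]$ satisfy*

$$\|z\|_2+\sup|z|_\epsilon\le C\big(|z(0)|_\epsilon+\|f\|_2\big),\qquad\|z\|_\infty\le C\big(|z(0)|+\|f\|_\infty\big).\tag{8}$$

*The same holds backwards in time for the co-state equation. In particular, $I/L\preceq\nabla^2J\preceq CI$, and the optimal state and co-state are bounded by $C$.*

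*Proof.* By (c), $z^TAz\le C|z_0|^2-c|z|^2$. Differentiating $|z|_\epsilon^2$ and applying Gronwall's lemma gives the first estimate, which also bounds $z_0$ uniformly.

Extend $A_f$ by constants outside $[0,1]$. Extend $(z_1,\dots,z_r)$ by its initial value for $t<0$, and by the unforced solution for $t>1$. Lemma 4, centred at any time, with $S=-I$ and $T\to\infty$, gives the second estimate. □

The coupled fast state and co-state also satisfy the hypothesis of Lemma 4. Fix $i<r$, and let $\hat A,\hat B,\hat Q$ be the submatrices belonging to the blocks $j>i$. For diagonal $P$ with $0\preceq P\preceq I$, put

$$K_P=\begin{bmatrix}\hat A&-\hat BPR^{-1}\hat B^T\\-\hat Q&-\hat A^T\end{bmatrix}.$$

Along $(\xi,\eta)'=K_P(\xi,\eta)$, with $v=-PR^{-1}\hat B^T\eta$, the inequality $P^2\preceq P$ and assumption (c) give

$$(-\xi^T\eta)'\ge|v|^2/L,\qquad(-|\xi|^2)'\ge c|\xi|^2-C|v|^2,\qquad(|\eta|^2)'\ge c|\eta|^2-C|\xi|^2.$$

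Let $S$ be the matrix of the form $-\xi^T\eta-a|\xi|^2+b|\eta|^2$. Choosing first $a>0$ and then $b>0$ small, we obtain $|S|\le1$ and

$$y^TSK_Py\ge2\lambda|y|^2\tag{9}$$

for some $\lambda=\lambda(k,r,L)\in(0,1]$, which we now fix. The matrix $S$ is block diagonal when the variables are grouped by time scale.

**3.2. Subdivision of the time interval.** Fix $N$, and put $\delta=2^{-N}$, $T=2N/\lambda$ and $\epsilon_{r+1}=0$. An interval has *level* $i$ if its length is at most $2T\epsilon_i$. It is *resolved* if $u^*$ is within $C\delta$ of a polynomial of degree at most $N$ on it.

A *pattern* on an interval is a choice, for each $j$, of one of the following expressions that equals $u_j^*$ throughout the interval:

$$\alpha_j+(\phi_j-\alpha_j)_+-(\phi_j-\beta_j)_+,\quad\alpha_j+(\phi_j-\alpha_j)_+,\quad\phi_j-(\phi_j-\beta_j)_+,\quad\alpha_j,\quad\phi_j,\quad\beta_j.\tag{10}$$

The first choice is always valid, by (5). The *rank* $\nu\le2k$ is the number of positive parts in the pattern, and $\sigma(t)\in\mathbb R^\nu$ lists their arguments. If a component of $\sigma$ keeps its sign on a subinterval, that subinterval has a pattern of smaller rank.

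PROPOSITION 6. *An interval of level $i\le r$ with a pattern of rank $\nu$ can be divided into at most $CN^4$ intervals, each of which has level $i+1$, or has a pattern of rank less than $\nu$, or is resolved.*

We first prove the lemma on which the count rests.

LEMMA 7. *Let $W_0,\dots,W_D$ be $C^1$ curves in a real Hilbert space, defined on a compact interval of length $\ell$, and put $W_{D+1}=0$. Suppose that $\Lambda\ge1$ and*

$$\sum_{j=0}^D\|W_j'-W_{j+1}\|^2\le\Lambda^2(\|W_0\|+\delta)^2.$$

*Then*

$$\int\frac{\|W_0'\|}{\|W_0\|+\delta}\,dt\le30(D+1)(1+\Lambda\ell)\log_2\Big(2+\frac{2\sup\|W_0\|}\delta\Big).\tag{11}$$

*Proof.* For a nonvanishing $C^1$ curve $f$, put $\hat f=f/\|f\|$ and $\operatorname{len}f=\int\|\hat f'\|$. We need a perturbed form of the Rolle inequality of [11]: for two such curves,

$$\|f'-g\|\le a\|f\|\quad\text{implies}\quad\operatorname{len}f\le\operatorname{len}g+4+2a\ell.\tag{12}$$

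To prove it, let $\omega$ be the angle between $f$ and $g$, which is Lipschitz, and put $s=\|g\|\sin\omega/\|f\|$. We have

$$\hat f'=\frac{\|g\|}{\|f\|}(\hat g-\hat f\cos\omega)+q,\qquad q\perp\hat f,\quad\|q\|\le a,$$

so $\|\hat f'\|\le s+a$. Where $\sin\omega>0$, differentiating $\cos\omega=\langle\hat f,\hat g\rangle$ gives $s\le-\omega'+a+\|\hat g'\|$. Where $\sin\omega=0$, we have $s=0$ and $\omega'=0$ almost everywhere, so the same inequality holds. Integration gives (12).

For $\rho\ge\delta$ and $0\le j\le D+1$, define curves in a product space by

$$X_j=(\rho;\,W_j,W_{j-1},\dots,W_0,0,\dots,0).$$

For $j\le D$, the nonzero entries of $X_j'-X_{j+1}$ are $-\rho$, $-W_0$ and the $W_l'-W_{l+1}$ with $l\le j$. Hence $\|X_j'-X_{j+1}\|\le3\Lambda\|X_j\|$. Since $\|X_{D+1}\|=\|X_D\|$, we have $\operatorname{len}X_D\le4\Lambda\ell$. Applying (12) $D$ times gives

$$\operatorname{len}X_0\le6(D+1)(1+\Lambda\ell).$$

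Direct differentiation shows that $\|\hat X_0'\|\ge\rho\|W_0'\|/(\rho^2+\|W_0\|^2)$. Where $\rho\le\|W_0\|+\delta<2\rho$, this is at least one fifth of the integrand in (11). Summing over $\rho=\delta,2\delta,4\delta,\dots$ proves the lemma. □

*Proof of Proposition 6.* Call the interval $I$, and let $c_1>0$ be a small constant. If $N\epsilon_{i+1}>c_1\epsilon_i$, we cut $I$ into $CN$ intervals of level $i+1$. We may therefore assume that $e:=\epsilon_{i+1}/\epsilon_i\le c_1/N$, and that $I$ does not already have level $i+1$.

*Step 1: slow and fast variables.* Measure time in units of $\epsilon_i$, so that $|I|\le2T$. Let $x$ consist of the constant $1$ and the optimal $(z_j,p_j)$ with $j\le i$. Let $y$ consist of those with $j>i$, and put $\mathcal E=\operatorname{diag}(\epsilon_j/\epsilon_i)_{j>i}$. By (10), the optimality conditions on $I$ read

$$\begin{aligned}\dot x&=F_{11}x+F_{12}y+G_1\sigma_+,\\ \mathcal E\dot y&=F_{21}x+F_{22}y+G_2\sigma_+,\qquad\sigma=D_1x+D_2y.\end{aligned}\tag{13}$$

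The coefficients are holomorphic and bounded by $C$ within distance $c$ of $I$, and $|x|+|y|\le C$. If $i=r$, then $y$ is absent, and the argument below applies with $e=0$ and $\mu=\mu_0$.

Let $\sigma,\tilde\sigma$ be two values of $\sigma(t)$, where $\tilde\sigma=0$ is also allowed. Then $\sigma_+-\tilde\sigma_+=\Theta(\sigma-\tilde\sigma)$ with $\Theta$ diagonal. Each entry of $\Theta$ is the fraction of the segment from $\tilde\sigma$ to $\sigma$ on which that coordinate is positive. Since $\phi_j-\alpha_j\ge\phi_j-\beta_j$, inspection of (10) shows that

$$F_{22}+G_2\Theta D_2=K_P\quad\text{for some diagonal }0\preceq P\preceq I.\tag{14}$$

This also holds for $\Theta=0$. By (9), $F_{22}^{-1}$ is bounded on $I$, and hence within distance $c$ of $I$.

*Step 2: decoupling.* Put $M_0=0$ and

$$M_{l+1}=F_{22}^{-1}\big(\mathcal E\dot M_l+\mathcal EM_l(F_{11}+F_{12}M_l)-F_{21}\big),\qquad0\le l\le N.$$

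Shrink the complex neighbourhood by $c/(2N+2)$ at each step. By Cauchy's estimate, successive differences decrease by a factor $CNe\le\frac12$ while the iterates remain bounded. By induction they do remain bounded. For $M=M_N$ we have $F_{22}(M_N-M_{N+1})=O(\delta)$.

Put $\zeta=y-Mx$, $F=F_{11}+F_{12}M$ and $\psi=(D_1+D_2M)x$. Then (13) becomes

$$\begin{aligned}\dot x&=Fx+f,&f&=F_{12}\zeta+G_1\sigma_+,\\ \mathcal E\dot\zeta&=F_{22}\zeta+G_2\sigma_+-\mathcal EMf+O(\delta),&\sigma&=\psi+D_2\zeta.\end{aligned}\tag{15}$$

*Step 3: estimates on a window.* Let $\mu$ be the measure of Lemma 4 for $\mathcal E$, and write $\|g\|_t=\|g(t+\cdot)\|_\mu$. Remove from each end of $I$ an interval of length $eT$. These two intervals have level $i+1$. Call the remainder $I^\circ$, and let $t,t'\in I^\circ$.

Substitute $\sigma_+=\Theta\psi+\Theta D_2\zeta$ in (15). By (14), $\zeta$ solves an equation with matrix $K_P+O(e)$ and forcing $O(|\psi|+\delta)$. For small $c_1$, (9) and Lemma 4 give

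$$\|\zeta\|_t+\|\sigma\|_t+\|f\|_t\le C(\|\psi\|_t+\delta).\tag{16}$$

Treating $\sigma_+$ as forcing instead gives $\|\zeta\|_t\le C(\|\sigma\|_t+\delta)$, and so

$$\|\psi\|_t\le C(\|\sigma\|_t+\delta).\tag{17}$$

By (14) again, $\zeta(t+\cdot)-\zeta(t'+\cdot)$ solves an equation with matrix $K_P+O(e)$. The coefficients in (15) are Lipschitz, so the forcing at $s$ is at most

$$C\Big(|\psi(t+s)-\psi(t'+s)|+|t-t'|\big(|\zeta(t'+s)|+|\sigma(t'+s)|\big)+\delta\Big).$$

Lemma 4 and (16) therefore yield

$$|\sigma(t)-\sigma(t')|\le C\big(\|\psi(t+\cdot)-\psi(t'+\cdot)\|_\mu+|t-t'|\,\|\psi\|_{t'}+\delta\big).\tag{18}$$

*Step 4: variation of the profile.* Put $E_0=D_1+D_2M$ and $E_{j+1}=h(\dot E_j+E_jF)$, where $h=c/N$. For small $c$, Cauchy's estimate on nested neighbourhoods gives $|E_j|\le C2^{-j}$ on $I$ for $j\le N+1$.

The curves $W_j(t)=(E_jx)(t+\cdot)$ in $L^2(\mu)$ satisfy $W_0(t)=\psi(t+\cdot)$ and

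$$h\dot W_j=W_{j+1}+h(E_jf)(t+\cdot),\qquad\|W_{N+1}\|_\mu\le C\delta.$$

By (16), the curves $W_0,\dots,W_N$ meet the hypothesis of Lemma 7 in the variable $t/h$, with $\Lambda\le C$ and $\ell\le CN^2$. Hence

$$\int_{I^\circ}\frac{\|\dot W_0\|_\mu}{\|W_0\|_\mu+\delta}\,dt\le CN^4.\tag{19}$$

*Step 5: the alternatives.* Let $\eta>0$ be a small constant. Divide $I^\circ$ into at most $CN^4/\eta$ intervals of length at most $\eta$, each contributing at most $\eta$ to (19). Those of length at most $2eT$ have level $i+1$.

Let $I'$ be one of the others, with midpoint $t'$. For $t\in I'$, Gronwall's lemma gives

$$\|W_0(t)-W_0(t')\|_\mu\le2\eta(\|\psi\|_{t'}+\delta).\tag{20}$$

By (18), $|\sigma(t)-\sigma(t')|\le C(\eta\|\psi\|_{t'}+\delta)$. The window around $t'$ lies in $I'$, so (17) gives $\|\psi\|_{t'}\le C(|\sigma(t')|+\eta\|\psi\|_{t'}+\delta)$. These constants do not depend on $\eta$. For small $\eta$ we conclude that

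$$\|\psi\|_{t'}\le C(|\sigma(t')|+\delta),\qquad|\sigma(t)-\sigma(t')|\le\frac{|\sigma(t')|}{2\sqrt{2k}}+C\delta\quad(t\in I').$$

If $|\sigma(t')|$ exceeds a sufficiently large multiple of $\delta$, its largest component keeps its sign on $I'$, and the rank drops.

Otherwise, and in particular if $\nu=0$, (16) and (20) give $|\zeta|+|\sigma|+|f|\le C\delta$ on $I'$. Then $(x,y)$ is within $C\delta$ of $(\tilde x,M\tilde x)$, where $\dot{\tilde x}=F\tilde x$ and $\tilde x(t')=x(t')$. By (10), $u^*$ is within $C\delta$ of a function that is holomorphic and bounded by $C$ on $|t-t'|\le c$. For $\eta\le c$, its Taylor polynomial of degree $N$ shows that $I'$ is resolved. □

## 4. Proofs of main theorems.

**4.1. Proof of Theorem 1.** The interval $[0,1]$ has level $0$ and a pattern of rank $2k$. Apply Proposition 6 repeatedly to the unresolved intervals. A subinterval inherits the level and pattern of its parent, so each round raises the level or lowers the rank. An interval of positive length cannot have level $r+1$. The process therefore ends after at most $2k+r+1$ rounds, with at most $(CN^4)^{2k+r+1}$ intervals. □

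**4.2. Proof of Theorem 2.** The algorithm uses only the existence of the partition in Theorem 1. It is built from three routines, which act on piecewise polynomials with rational breakpoints and coefficients.

**4.2.1. Integration.** Let $f$ be piecewise polynomial. We claim that the solution of $I^\epsilon\dot z=Az+f$, with rational initial value, can be approximated to within $2^{-N}$ in time polynomial in $N$ and the total input length $s$.

Refine the pieces of $f$ to length at most $c$, and let $[a,b]$ be one of them. The solution on $[a,b]$ extends to an entire function. The inequality

$$\operatorname{Re}\big(e^{\mathrm i\vartheta}\bar z^TAz\big)\le C|z_0|^2-c|z|^2$$

holds for small $|\vartheta|$ and $t$ near $[0,1]$. The energy estimate along rays therefore bounds $z$ and $\dot z$ by $2^{\operatorname{poly}(s)}$ on a sector with vertex $a$ and of fixed aperture and radius. Gronwall's lemma gives the same bound on $|t-a|\le c\epsilon_r$.

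Grade $[a,b]$ geometrically towards $a$, down to the scale $\epsilon_r$. This gives $O(1+\log(1/\epsilon_r))$ elements, each centred in a disc of radius twice its length on which the bound holds. Integrating the Taylor polynomials of $\dot z$ of degree $d$ produces a continuous piecewise polynomial $\tilde z$ with the correct initial value and

$$\|I^\epsilon\dot{\tilde z}-A\tilde z-f\|_2\le2^{\operatorname{poly}(s)-d}.$$

Minimising this residual over all such $\tilde z$ is a rational least-squares problem of polynomial size. By (8), the minimiser has uniform error at most $C\epsilon_r^{-1/2}$ times its residual. Thus $d=N+\operatorname{poly}(s)$ suffices. Equation (4) is treated in the same way.

**4.2.2. Gradient steps.** By Corollary 5, for a small rational constant $\tau$ the map

$$\mathcal Tw=\Pi\big(w-\tau\nabla J(w)\big)$$

is a contraction of $L^2$ with factor $1-c$ and fixed point $u^*$. By Section 4.2.1 we can approximate $w-\tau\nabla J(w)$ by a piecewise polynomial $g$.

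On each piece, enclose the real roots of the nonzero polynomials among $g_j-\alpha_j$ and $g_j-\beta_j$ in rational intervals. Make the total length of these intervals at most $c4^{-N}$. Use $\alpha$ on them and $\Pi g$ elsewhere. In polynomial time this gives an admissible piecewise polynomial within $2^{-N}$ of $\mathcal Tw$ in $L^2$.

**4.2.3. Coarsening.** Let $w$ be admissible with $\|w-u^*\|_2\le\eta=2^{-m}$. We compute, in polynomial time, a function $v$ with $\|v-u^*\|_2\le3\eta$ whose size is polynomial in $m$ alone.

Take $D=m+C$. By Theorem 1, there is a piecewise polynomial $v^*$ of degree $D$, with at most $K=CD^{4(2k+r+1)}$ pieces, such that $\|v^*-u^*\|_2\le\eta/4$. Let $d\ge1$ bound the degree of $w$. Cut each piece of $w$ into $4d^2$ equal parts and take Taylor polynomials of degree $D$ at their midpoints. By Markov's inequality, the result $\tilde w$ is uniformly within $\eta/4$ of $w$.

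On each piece of $\tilde w$ whose interior contains a breakpoint of $v^*$, replace $v^*$ by $\tilde w$. The new function has at most $2K$ pieces, all its breakpoints are breakpoints of $\tilde w$, and its $L^2$ distance from $\tilde w$ is at most $3\eta/2$. The best approximation of $\tilde w$ of degree $D$ with these two restrictions on the pieces is found by dynamic programming over the breakpoints. It lies within $11\eta/4$ of $u^*$.

On each piece this approximation is an orthogonal projection of a bounded function, so its Legendre coefficients and its values are at most $CD$. Shrink each piece to have endpoints in $2^{-CD}\mathbb Z$, use zero on the gaps, and round the Legendre coefficients to $CD$ binary places. This costs at most $\eta/4$ in $L^2$ and gives $v$.

**4.2.4. The iteration.** A fixed number of gradient steps gives an admissible $w$ with error at most $1$. If the error is at most $2^{-m}$, one coarsening followed by a fixed number of sufficiently accurate gradient steps makes it at most $2^{-m-1}$. Coarsening resets the size in every round, so $N+C$ rounds take polynomial time.

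The gap in (6) vanishes at $u^*$ and, by (8), is Lipschitz on admissible controls in the $L^2$ norm. The final $w$ therefore satisfies both inequalities of Theorem 2.

To evaluate (6), approximate $z_w$ and $p_w$ as in Section 4.2.1, and $R^{-1}$ by piecewise Taylor polynomials. Approximate the minimiser $\Pi(-R^{-1}B^Tp_w)$ as in Section 4.2.2. The remaining integrals are integrals of polynomials. □

**4.3. Proof of Theorem 3.** From here on all constants are absolute, and functions on $[0,1]$ are extended by zero before convolution. Let $n\ge1$ and $0<\theta\le C_1^{-n}$, with $C_1$ sufficiently large. We write $o(1)$ for a quantity bounded by $C^n\theta^{1/8}$.

Given a kernel $h$, let $H_j$ be convolution with $\sum_{l=1}^j\theta^{-l}h(\theta^{-l}t)$. When $H_j\succeq0$, the equation

$$\phi_j+H_j(\phi_j)_+=g\quad\text{on }[0,1],\qquad g(t)=\tfrac1{16}-(t-\tfrac12)^2,\tag{21}$$

has a unique solution, since it says that $(\phi_j)_+$ minimises $\frac12\langle w,w+H_jw\rangle-\langle g,w\rangle$ over $w\ge0$. Let $Z_j$ be the zero set of $\phi_j$, so that $Z_0=\{\frac14,\frac34\}$. The following result is proved in Section 5.

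PROPOSITION 8. *There are a kernel $h\in L^1\cap L^2$ and numbers $\tau_1<\tau_2<\tau_3$, with $\tau_3-\tau_2<\tau_2-\tau_1$, having the following properties.*

*(i) $0\preceq H_j\preceq CI$. There are rational $A_*$, $b_*$, $Q_*\succeq0$ and $\pi_*\succeq0$, with $A_*+A_*^T\prec0$, such that the solution of $\epsilon\dot y=A_*y+b_*u$, $y(0)=0$, satisfies*

$$\int_0^1y^TQ_*y\,dt+\epsilon\,y(1)^T\pi_*y(1)=\langle u,\epsilon^{-1}h(\cdot/\epsilon)*u\rangle.$$

*(ii) For $1\le j\le n$, the set $Z_j$ is obtained by replacing each $\zeta\in Z_{j-1}$ with three points $\zeta\pm\theta^j(\tau_l+o(1))$, $l=1,2,3$. The sign depends only on $\zeta$.*

*(iii) For $0\le j\le n$ we have $|\phi_j-g|\le\frac1{16}$ and, with $K_j=C_0^{j+1}$,*

$$\sum_{\zeta\in Z_j}|\phi_j'(\zeta)|\le K_j,\qquad\|\phi_j''\|_2\le K_j\theta^{-j/2},\qquad|\phi_j(t)|\ge K_j^{-1}\min\{\operatorname{dist}(t,Z_j),\theta^j\}.\tag{22}$$

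In particular, $\phi_j$ is negative at $0$ and $1$. It has $2\cdot3^j$ simple zeros, which lie in $[\frac18,\frac78]$ and are at least $c\theta^j$ apart.

**4.3.1. Realisation as a control problem.** Take $\theta$ rational. Let $f_1=g$, and let $f_2,f_3$ be rational constants. Let $q_2,q_3$ be rational linear combinations of functions $|t|^l\exp(-|t|/e)1_{\pm t>0}$, with $0\le l\le3$ and rational $e\in(0,1]$. For $0\le w_j\le1$, put

$$\begin{aligned}J_1&=\tfrac12\langle w_1,w_1+H_nw_1\rangle-\langle f_1,w_1\rangle,\\ J_j&=\tfrac12\|w_j\|_2^2-\langle w_j,f_j+q_j*w_{j-1}\rangle,\qquad j=2,3.\end{aligned}$$

We claim that there is a number $\Lambda$, of bit length polynomial in these data, such that for rational $0<\omega\le1/\Lambda$ some problem in $\bigcup_r\mathcal P(3,r,L)$ has controls $u_j=\omega^jw_j$ and cost

$$J=\text{const}+\sum_{j=1}^3\omega^{2j}\tilde J_j,\qquad|\tilde J_j-J_j|\le\Lambda\omega.\tag{23}$$

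Here $\tilde J_j$ has the same arguments as $J_j$.

Take $R=I$. The term containing $H_n$ is realised exactly by $n$ fast blocks, by (i). Each $\langle f_j,u_j\rangle$ is a linear combination of the terminal values of a triple integrator driven by $u_j$. Multiplying by a state that is constantly $1$ makes it a terminal quadratic form.

The part of $q_j$ on $t>0$ is realised by chains of at most four lags,

$$e\dot y_1=-y_1+u_{j-1},\qquad e\dot y_{l+1}=-y_{l+1}+y_l,$$

each chain forming one uniformly negative definite block. The resulting cost terms have the form $\int u_jy_l$. In them we replace $u_j$ by the output of a lag with time constant $\omega$. Since $y_l/\omega^{j-1}$ is bounded by $1$ and has Lipschitz constant at most $2/e$, this changes $J_j$ by $O(\omega)$. The part of $q_j$ on $t<0$ is treated with the two controls interchanged.

The matrices of these running and terminal forms have norm $O(\omega)$. Adding $O(\omega)$ times the identity on the lag states and on the terminal slow states makes them positive semi-definite. Each nonconstant state is driven by a single control, so this also changes each $J_j$ by $O(\omega)$. All implied constants have polynomial bit length, which proves (23).

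The data are constant, and $I\preceq\nabla^2J\preceq LI$ for an absolute $L$. Omitting $j=2,3$ gives a problem in $\mathcal P(1,n,L)$ with $\Lambda$ absolute.

**4.3.2. Proof of Theorem 3 part (a).** Take $n=r$, $\theta=C_1^{-n}$ and $\omega=\theta^{5n}$, with one control. By (23) and strong convexity, the optimal $w_1$ is within $C\omega^{1/2}$ of $(\phi_n)_+$ in $L^2$. It is the projection of $g-H_nw_1+O(\omega)$ onto $[0,1]$, and $H_n:L^2\to L^\infty$ has norm at most $C\theta^{-n/2}$. Hence $\|w_1-(\phi_n)_+\|_\infty\le C\theta^{2n}$.

By (22), $(\phi_n)_+$ has $3^n$ humps of height at least $c\theta^n/K_n$, separated by zeros. Thus $u^*=\omega w_1$ lies alternately above and below some level, by at least $2^{-Cn^2}$, at $2\cdot3^n$ points. Any closer approximation alternates in the same way, and a polynomial piece of degree $N$ can contain at most $N+1$ of these points. □

**4.3.3. Proof of Theorem 3 part (b).** Counting the perfect matchings of a graph is #P-hard [18]. Take a graph with vertices $1,\dots,2m$ and $n$ edges. For the $j$th edge $\{v,v'\}$ put $a_j=(2n+2)^v+(2n+2)^{v'}$, and put $b_0=\sum_v(2n+2)^v$. All these numbers are even. The solutions $x\in\{0,1\}^n$ of $a\cdot x=b_0$ are exactly the perfect matchings, and each has $|x|:=\sum_jx_j=m$.

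For $\zeta\in Z_n$, let $x_j(\zeta)=0$ if its ancestor in $Z_j$ has $l=1$ in (ii), and let $x_j(\zeta)=1$ otherwise. Each $x$ occurs $2^{1+|x|}$ times. Put

$$\Delta=\theta^{n+1},\qquad W=\bigcup_{\zeta\in Z_n}[\zeta,\zeta+\Delta].$$

*The second control marks $W$.* The minimiser of $J_1$ is $w_1^0=(\phi_n)_+$. Let $\gamma(\tau)=\tau^2(1-\tau)e^{-\tau}1_{\tau>0}$, and choose

$$f_2=-1,\qquad q_2(t)=\theta^{-1/4}\Delta^{-2}\gamma''(t/\Delta).$$

The measure $(w_1^0)''$ has atoms $|\phi_n'(\zeta)|$ and density $\phi_n''1_{\phi_n>0}$. By (22),

$$q_2*w_1^0(t)=\theta^{-1/4}\sum_{\zeta\in Z_n}|\phi_n'(\zeta)|\,\gamma\Big(\frac{t-\zeta}\Delta\Big)+o(1).$$

The minimiser $w_2^0$ of $J_2(\cdot,w_1^0)$ is the projection of $f_2+q_2*w_1^0$ onto $[0,1]$. Since $\gamma$ is positive exactly on $(0,1)$, $w_2^0$ vanishes off $W$. On $[\zeta,\zeta+\Delta]$ the other terms of the sum are exponentially small, and $|\phi_n'(\zeta)|\ge1/K_n$. Thus $w_2^0=1$ there, except on a set of measure $o(1)\Delta$.

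*The third control counts.* Fix a rational $y_0$ with $e^{-(\tau_2-\tau_1)}<y_0<e^{-(\tau_3-\tau_2)}$, and put

$$\mathsf B(y)=\sum_{y_0D\le l\le D}\binom Dl y^l(1-y)^{D-l}.$$

By Hoeffding's inequality, $|\mathsf B(y)-1_{y>y_0}|\le e^{-2D(y-y_0)^2}$ on $[0,1]$.

Consider $t\in[\zeta,\zeta+\Delta]$ and $s\in[\zeta',\zeta'+\Delta]$. By (ii), $\mathsf B(e^{-|t-s|/\theta^j})$ is within $e^{-cD}$ of $1$ if $\zeta$ and $\zeta'$ have the same ancestor in $Z_{j-1}$ and the same $x_j$. Otherwise it is within $e^{-cD}$ of $0$. The first case occurs for $3^{n-j}(1+x_j(\zeta))$ points $\zeta'$.

For $b\in\{b_0-1,b_0,b_0+1\}$, put $M=2\cdot3^n\sum_ja_j$ and choose

$$f_3=-M-b-\sum_ja_j,\qquad q_3(t)=\frac M{\theta\Delta}e^{-t/(\theta\Delta)}1_{t>0}+\sum_{j=1}^n\frac{a_j}{3^{n-j}\Delta}\mathsf B\big(e^{-|t|/\theta^j}\big).$$

Convolved with $w_2^0$, the first term of $q_3$ is within $o(1)M\Delta$ of $M1_W$ in $L^1$. The sum gives a function that is everywhere at most $M$. On $[\zeta,\zeta+\Delta]$ that function is within $M(o(1)+e^{-cD})$ of $\sum_ja_j(1+x_j(\zeta))$.

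Let $\Gamma(y)=\max_{0\le v\le1}(vy-v^2/2)$, which is $1$-Lipschitz and vanishes for $y\le0$. It follows that

$$\mathcal G(b):=-\min_{w_3}J_3(w_3,w_2^0)=\int_0^1\Gamma(f_3+q_3*w_2^0)\,dt=\Delta\Big(\sum_x2^{1+|x|}\Gamma(a\cdot x-b)+\varrho_b\Big),\tag{24}$$

where $|\varrho_b|\le C^nM(\theta^{1/8}+e^{-cD})$. Polynomially large $D$ and $\log(1/\theta)$ make $|\varrho_b|<1/20$.

At an even integer, the central second difference of $\Gamma$ is $\frac12$ if the integer is $0$, and is zero otherwise. Therefore

$$\Delta^{-1}\big(\mathcal G(b_0-1)-2\mathcal G(b_0)+\mathcal G(b_0+1)\big)$$

is within $\frac15$ of $2^m$ times the number of perfect matchings.

*Recovery from the optimal values.* Let $V(b)$ be the value of (23), using the same convexifying terms for the three values of $b$. Let $V'$ be the minimum when the term $j=3$ is omitted, which does not depend on $b$. Below, implied constants have polynomial bit length and do not depend on $\omega$.

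At a minimiser of either problem, comparison with $w_1^0$ and strong convexity of $J_1$ give $\|w_1-w_1^0\|_2=O(\omega^{1/2})$. Comparison with $w_2^0$ then gives $\|w_2-w_2^0\|_2=O(\omega^{1/4})$. Consequently

$$V(b)=V'-\omega^6\big(\mathcal G(b)+O(\omega^{1/4})\big).$$

Here the upper bound follows by extending the minimiser for $V'$. The lower bound follows because, at the minimiser for $V(b)$, the terms other than $j=3$ sum to at least $V'$.

With $\log(1/\omega)$ and $N$ polynomially large, the three values $V(b)$, each to within $2^{-N}$, determine the number of perfect matchings. □

## 5. Construction of the splitting subsystem.

We use the following stability estimate. Suppose that $H\succeq0$, that $\phi+H\phi_+=g$ and $\tilde\phi+H\tilde\phi_+=\tilde g$, and that $\phi-\tilde\phi\in L^2$. Testing the difference of the equations with $\phi_+-\tilde\phi_+$ gives

$$\|\phi_+-\tilde\phi_+\|_2\le\|g-\tilde g\|_2.\tag{25}$$

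LEMMA 9. *There is a kernel $h$ with Fourier transform*

$$\hat h(\xi)=\frac{c_1\xi^2+c_2\xi^4+c_3\xi^6}{(\xi^2+\eta^2)^3(\xi^2+\vartheta^2)},\tag{26}$$

*where all five parameters are positive rationals, such that the equation*

$$\Phi+h*\Phi_+=\tau,\qquad\tau\in\mathbb R,\tag{27}$$

*has a solution $\Phi=\tau+\Psi\in C^2$ with $\Psi,\Psi',\Psi''$ exponentially decaying. This solution has exactly three zeros $\tau_1<\tau_2<\tau_3$. They are simple, and $\tau_3-\tau_2<\tau_2-\tau_1$.*

*Proof. Step 1: a family of filters.* Put

$$G(s)=\Big(\frac{s+\eta}{s+1}\Big)^3\frac{s+\vartheta}{s+\vartheta\eta^3},\qquad0\le\eta\le1,\quad0\le\vartheta\le1.$$

Let $\rho_{\eta,\vartheta}$ and $\rho^\sharp_{\eta,\vartheta}$ be the inverse Laplace transforms of $G(s)/s^2$ and $1/(G(s)s^2)$, extended by zero to $\tau<0$. Both vanish at $0$ with right derivative $1$. For $\tau>0$ we have $\rho^\sharp>0$, because $(s+1)/(s+\eta)$ is the transform of a positive measure and $(s+\vartheta\eta^3)/(s^2(s+\vartheta))$ is that of a positive function.

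First let $\vartheta=0$. Then $\rho_{\eta,0}$ is $\eta^3\tau+3\eta^2(1-\eta)$ plus $e^{-\tau}$ times a polynomial of degree at most two. In particular,

$$\rho_{1,0}=\tau,\qquad\rho_{0,0}=e^{-\tau}(\tau-\tau^2/2).$$

Let $\eta_*\in(0,1)$ be the supremum of those $\eta$ for which $\rho_{\eta,0}$ takes a negative value. Then $\rho_{\eta_*,0}$ is nonnegative and has a positive zero. Its second derivative has at most two zeros, so by Rolle's theorem it has at most four zeros in $[0,\infty)$, counted with multiplicity. One of these is at $0$. The positive zero is therefore unique and exactly double.

Choose a small compact interval $U$ around this zero, and choose $\eta_1<\eta_*$ close to $\eta_*$ with $\min\rho_{\eta_1,0}<0$. For $\eta\in[\eta_1,\eta_*]$ we then have $\rho_{\eta,0}''>0$ on $U$, and $\rho_{\eta,0}>0$ at all positive times outside the interior of $U$. Now

$$\rho_{\eta,\vartheta}(\tau)=\rho_{\eta,0}(\tau)+\vartheta(1-\eta^3)\int_0^\tau e^{-\vartheta\eta^3(\tau-s)}\rho_{\eta,0}(s)\,ds.$$

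The integral is positive if $\eta_1$ is close enough to $\eta_*$, since the negative part of $\rho_{\eta,0}$ is then small and confined to $U$. Hence these properties, including the negative minimum at $\eta_1$, persist for small $\vartheta>0$.

Define $h$ by $1+\hat h(\xi)=|G(\mathrm i\xi)|^{-2}$. Since $G(0)=G(\infty)=1$, the function $\hat h$ has the form (26). As $\vartheta\to0$ its numerator tends to

$$\xi^2\big[(\xi^2+1)^3-(\xi^2+\eta^2)^3\big],$$

so $c_1,c_2,c_3>0$ for small $\vartheta$. Fix such a rational $\vartheta$ and drop it from the notation.

Let $\eta_0$ be the supremum of those $\eta\in[\eta_1,\eta_*]$ with $\min\rho_\eta<0$. Then $\rho_{\eta_0}\ge0$, and it has exactly one positive zero, at which $\rho_{\eta_0}''>0$. There are rational $\eta$ arbitrarily close to $\eta_0$ with $\min\rho_\eta<0$.

*Step 2: solvability.* Let $\hat\kappa=-\hat h/\xi^2$. Then $\kappa$ is even, decays exponentially, and satisfies $\kappa''=h$ and $h*\tau_+=\kappa$. For small $a>0$, the map

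$$u\mapsto\big(u-a(u+h*u-\tau)\big)_+$$

is a contraction of $\tau_++L^2(\mathbb R)$. Its fixed point $u=\tau_++v$ gives the unique solution of (27) with $\Psi\in L^2$, namely $\Psi=-\kappa-h*v$.

By (25), $v$ depends continuously on $\eta$ in $L^2$. Hence $\Psi$, and then $v=(\tau+\Psi)_+-\tau_+$, depend continuously on $\eta$ in the uniform norm. Since $h'$ and $h''$ are finite measures, $\Psi$ depends continuously on $\eta$ in $C^2(\mathbb R)$.

Also $\Psi\to0$ at infinity, so $\Phi$ has constant sign on each of two half-lines. There, by (26), $\Psi$ solves a homogeneous linear differential equation with constant coefficients. It therefore decays exponentially, with its derivatives.

*Step 3: a Wiener–Hopf argument.* Write $u=\Phi_+$ and $m=(-\Phi)_+$, so that (27) reads $u+h*u-\tau=m$. Suppose that $u$ is supported in $[\tau_0,\infty)$ and $m$ in $(-\infty,\tau_0]$. The finite measures $u''$ and $m''$ satisfy

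$$G(\mathrm i\xi)^{-1}\widehat{u''}=G(-\mathrm i\xi)\widehat{m''}.\tag{28}$$

Both $G$ and $1/G$ are transforms of finite measures on $[0,\infty)$. Thus (28) is the transform of a measure supported on both half-lines, and its mass is $1$. It is the unit mass at $\tau_0$, and so $u=\rho_\eta(\cdot-\tau_0)$. Hence $\Phi$ can have a single change of sign only if $\rho_\eta\ge0$.

Conversely, at $\eta=\eta_0$ the nonnegative functions $u=\rho(\cdot-\tau_0)$ and $m=\rho^\sharp(\tau_0-\cdot)$ satisfy (28). So $u+h*u-m$ is affine with slope $1$, and equals $\tau$ for a suitable $\tau_0$. Thus $\Phi=u-m$. It has a simple zero at $\tau_0$, one nondegenerate minimum with value zero, and no other zeros.

Now take a rational $\eta$ close to $\eta_0$ with $\min\rho_\eta<0$. By Step 2, $\Phi$ has one simple zero near $\tau_0$, has positive second derivative near the former minimum, and has no zeros elsewhere. It cannot have a single change of sign, so that minimum is now negative. It is flanked by two simple zeros, whose distance tends to zero as $\eta\to\eta_0$. □

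*Proof of Proposition 8.* For (i), note that $0\le\hat h\le C\min\{\xi^2,\xi^{-2}\}$, so $\sum_l\hat h(\theta^l\xi)\le C$. Take the companion realisation $(A_*,b_*)$ of $(s+\eta)^3(s+\vartheta)$, with $Q_*=\operatorname{diag}(0,c_1,c_2,c_3)$. Let $\pi_*$ solve $A_*^T\pi_*+\pi_*A_*=-Q_*$. The left side of the identity in (i) is then $\int_0^\infty y^TQ_*y\,dt$, and Plancherel's theorem gives the right side. Since $A_*$ is Hurwitz, a rational change of basis makes its symmetric part negative definite.

We prove (ii) and (iii) by induction. The case $j=0$ is immediate. Assume them up to $j<n$, and rescale by $\epsilon=\theta^{j+1}$:

$$F(\tau)=\phi_j(\epsilon\tau)/\epsilon,\qquad F^*(\tau)=\phi_{j+1}(\epsilon\tau)/\epsilon.$$

In this variable $H_{j+1}=H+H'$, where $H$ is convolution with $h$ and $H'$ is the rescaled $H_j$. By (26), both are bounded from $L^2$ to $W^{2,2}$. The kernel of $H'$ has $L^2$ norm $O(\theta^{1/2})$, and its symbol times $\xi^2$ is $O(\theta^2)$. Together with (22), this gives

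$$\|H'v\|_{W^{2,2}}\le C\theta^{1/2}(\|v\|_1+\|v\|_2),\qquad\|F''\|_2\le K_j\theta^{1/2}.\tag{29}$$

For a zero $\zeta$ of $F$ with slope $\pm s_\zeta$, where $s_\zeta>0$, put

$$\ell_\zeta=\pm s_\zeta(\tau-\zeta),\qquad\Psi_\zeta=s_\zeta\Psi(\pm(\tau-\zeta)),\qquad v_\zeta=(\ell_\zeta+\Psi_\zeta)_+-(\ell_\zeta)_+.$$

Let $\tilde F=F+\sum_\zeta\Psi_\zeta$ and $\tilde v=\tilde F_+-F_+$. Since $h$ is even, (27) gives $\Psi_\zeta=-s_\zeta\kappa(\cdot-\zeta)-Hv_\zeta$. Moreover

$$HF_+=\kappa*(F_+)''=\sum_\zeta s_\zeta\kappa(\cdot-\zeta)+\kappa*(F''1_{F>0}).$$

The residual of $\tilde F$ in the equation for $F^*$ is therefore

$$\mathcal R=\kappa*(F''1_{F>0})+H'\sum_\zeta v_\zeta+(H+H')\Big(\tilde v-\sum_\zeta v_\zeta\Big).\tag{30}$$

The intervals $U_\zeta=\{|\tau-\zeta|\le\theta^{-1/8}\}$ are disjoint and lie inside the rescaled time interval. On $U_\zeta$, (29) shows that $F-\ell_\zeta$ and its derivative are at most $K_j\theta^{5/16}$. Outside $U_\zeta$, the functions $\Psi_\zeta$ and $v_\zeta$ are exponentially small. Hence $\|\tilde v-\sum_\zeta v_\zeta\|_2=o(1)$.

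By (29) and (30), $\|\mathcal R\|_{W^{2,2}}=o(1)$. Now (25) gives $\|F^*_+-\tilde F_+\|_2=o(1)$. Thus

$$F^*-\tilde F=-\mathcal R-(H+H')(F^*_+-\tilde F_+)$$

is $o(1)$ in $W^{2,2}$, and hence in $C^1$.

It follows that $F^*=s_\zeta\Phi(\pm(\tau-\zeta))+o(1)$ in $C^1(U_\zeta)$, where $s_\zeta\ge1/K_j$. Outside the intervals $U_\zeta$, (22) gives $|F^*|\ge\theta^{-1/8}/K_j-o(1)\ge1$. By Lemma 9, each $\zeta$ is replaced by exactly three simple zeros, at the positions stated in (ii).

The same description gives (22) with $K_{j+1}=C_0K_j$, for a constant $C_0$ depending only on $\Phi$. Finally, $|\phi_{j+1}-\phi_j|\le CK_j\theta^{j+1}$, and these increments sum to less than $\frac1{16}$. □

## 6. Conclusion.

For rational problems in $\mathcal P(k,r,L)$, with $k$, $r$ and $L$ fixed, the primal and dual bounds of [6] can be closed to $N$ digits in time polynomial in $N$ and the input length. The small parameters matter only through the digits needed to write them. The number of time scales behaves differently: each additional scale can triple the number of switches, and with unboundedly many scales the value is #P-hard to compute for three controls.

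The exponent in Theorem 1 has not been optimised, and we make no claim about the practical speed of the algorithm. We do not know whether one or two controls suffice for the hardness result.
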